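\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\nulls}{\mathcal{H}^0}
\newcommand{\One}[1]{\mathbf{1}\{#1\}}
\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\fdp}{\mathrm{FDP}}
\newcommand{\fdphat}{\widehat{\fdp}}
\newcommand{\eps}{\varepsilon}

\title{CROCUS: a uniform improvement of SAFFRON\\ for online control of the false discovery rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online false discovery rate (FDR) procedure receives $p$-values one at a time and must decide on each before the next arrives. The theorem behind SAFFRON, due to Ramdas, Zrnic, Wainwright and Jordan, bounds the FDR of a monotone rule by the mean of an estimated false discovery proportion. We extend that theorem in two ways. First, a randomized test earns alpha-wealth in proportion to its probability of rejecting, whether or not it rejects. Second, the rule need not be monotone: rejections outside a monotone ``core'' pay an explicit penalty, which is zero for monotone rules and whose coefficient is sharp up to a logarithmic factor. From the new theorem we derive CROCUS, a randomized algorithm that makes all of SAFFRON's discoveries on every data sequence and controls the FDR at the same level at every time. In regular two-groups models it almost surely makes linearly many additional true discoveries, and it attains the offline oracle rate when SAFFRON runs out of wealth. It is also asymptotically admissible: any valid procedure containing it, even an offline one, adds only $o(t)$ expected discoveries in $t$ tests.
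\end{abstract}

\section{Introduction}

Experimentation platforms and shared scientific databases produce hypothesis tests in an unending stream, and each finding is acted upon as soon as it is made. The usual measure of the reliability of such findings is the false discovery rate \cite{BH}. If $\nulls$ is the set of true null hypotheses and $\cR(t)$ is the set of rejections among $H_1,\dots,H_t$, it is
\[
\fdr(t)=\E[\fdp(t)],\qquad \fdp(t)=\frac{|\nulls\cap\cR(t)|}{|\cR(t)|\vee1}.
\]
An online procedure must keep $\fdr(t)\le\alpha$ for every $t$, while deciding on $H_t$ with only the $p$-values $P_1,\dots,P_t$ in hand.

Most such procedures descend from the alpha-investing rule of Foster and Stine \cite{FS}, in which tests consume a budget called alpha-wealth and rejections replenish it. Aharoni and Rosset \cite{AR} generalized the rule, Javanmard and Montanari \cite{JM} proved FDR control for monotone versions such as LORD, and Ramdas et al.\ \cite{RYWJ} sharpened these. SAFFRON \cite{RZWJ} then brought Storey's adaptivity \cite{Storey} online, by charging only for tests with large $p$-values. Its analysis has since been extended to conservative nulls \cite{TR}, asynchronous tests \cite{ZRJ}, positive dependence \cite{Fisher} and $e$-values \cite{KGX}. Two features persist in this line of work. Wealth is earned only by rejections that actually occur. Also, the FDR bounds that divide total spending by the total number of rejections rely on monotonicity of the whole procedure, or on a positive dependence property derived from it.

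Our main result, Theorem~\ref{thm:main}, removes both restrictions and contains the FDR statements of \cite[Theorem~1]{RZWJ} as a special case. We use it to construct CROCUS (\underline{C}rediting \underline{R}andomized \underline{O}utcomes and a \underline{C}ore to \underline{U}niformly improve \underline{S}AFFRON). This algorithm never loses a discovery of SAFFRON and has the same finite-sample guarantee (Theorem~\ref{thm:valid}). In regular two-groups models its gain is linear in the number of tests, and no further uniform improvement of that order is possible (Theorem~\ref{thm:power}). To our knowledge, no earlier procedure dominates SAFFRON with these properties.

Section~\ref{sec:derive} develops the new estimate and the algorithm, and Section~\ref{sec:related} compares them with earlier work. Section~\ref{sec:power} studies power. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conc} concludes.

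\section{Deriving the CROCUS algorithm}\label{sec:derive}

Let $\F^t=\sigma(P_1,\dots,P_t)$. At step $t$, a \emph{rule} uses $P_1,\dots,P_{t-1}$ to choose a candidate threshold $\lambda_t\in(0,1)$ and two functions on $[0,1]$. The \emph{test} $\phi_t$ is non-increasing, takes values in $[0,1]$, and vanishes on $(\lambda_t,1]$. The \emph{charge} $\psi_t$ is non-decreasing, vanishes on $[0,\lambda_t]$, and satisfies $\int_0^1\psi_t\ge\int_0^1\phi_t$. Put
\[
r_t=\phi_t(P_t),\qquad c_t=\psi_t(P_t),\qquad C(t)=\sum_{j\le t}c_j ,
\]
and note that $r_tc_t=0$. The rule rejects $H_t$ if $U_t\le r_t$, where $U_1,U_2,\dots$ are uniform on $(0,1]$ and independent of each other and of the data. Later tests and charges do not depend on these coins.

Our FDR guarantees assume that for every $j\in\nulls$, conditionally on $\F^{j-1}$,
\begin{equation}\label{eq:dep}
\begin{gathered}
\Pr\{P_j\le u\}\le u\text{ for all }u\in[0,1],\text{ and for every }t>j\\
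\text{the law of }(P_{j+1},\dots,P_t)\text{ given }P_j=u\text{ is stochastically non-decreasing in }u.
\end{gathered}
\end{equation}
This is the dependence condition of Fisher \cite{Fisher}, with conditioning on the whole past. It holds when the null $p$-values are super-uniform and independent of each other and of the non-nulls, as assumed in \cite{RZWJ}.

\subsection{The SAFFRON estimate of the FDP and its limits}

The rules studied in \cite{RZWJ} choose levels $\alpha_t\le\lambda_t$ and use
\begin{equation}\label{eq:plain}
\phi_t(p)=\One{p\le\alpha_t},\qquad \psi_t(p)=\alpha_t\frac{\One{p>\lambda_t}}{1-\lambda_t}.
\end{equation}
Suppose that $\alpha_t$ and $\lambda_t$ are non-decreasing functions of the earlier indicators $\One{P_j\le\alpha_j}$ and $\One{P_j\le\lambda_j}$. Under the independence assumption just mentioned, parts (c) and (d) of \cite[Theorem~1]{RZWJ} state that
\begin{equation}\label{eq:old}
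\fdr(t)\le\E\left[\frac{C(t)}{|\cR(t)|\vee1}\right],
\end{equation}
so that keeping this ratio below $\alpha$ controls the FDR.

A rule that does so can spend at most $\alpha$ before its first rejection. It may therefore never get started, a failure known as alpha-death \cite{RYWJ}. Tuning cannot prevent this, and neither can a larger finite budget.

\begin{proposition}\label{prop:death}
Let the $p$-values be i.i.d.\ with a density between $f_{\min}>0$ and $f_{\max}<\infty$. If a rule satisfies $C(t)\le\bar c$ whenever $\cR(t)=\emptyset$, then with probability at least $\exp(-\bar c f_{\max}/f_{\min})$ it never rejects.
\end{proposition}

Monotonicity is a second obstacle. To add discoveries to those of SAFFRON, one would like to spend the error budget that SAFFRON wastes. Such spending must retreat when small $p$-values make SAFFRON more aggressive, and \eqref{eq:old} does not cover rules that behave in this way.

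\subsection{An estimate for randomized and non-monotone rules}

Fix $\omega\in(0,1]$. Define the \emph{credit} for step $j$ and the total credit by
\[
q_j=\begin{cases}1,&r_j=1,\\ (1-\omega)r_j,&r_j<1,\end{cases}
\qquad D(t)=\omega+\sum_{j\le t}q_j .
\]
Next, let $\chi_j\in\{0,1\}$ be a function of $P_1,\dots,P_j$, and set
\[
N(t)=\omega+\sum_{j\le t}\chi_jq_j,\qquad N_{-j}(t)=N(t)-\chi_jq_j .
\]
We call $\chi$ a \emph{monotone core} if, for all $j\le t$, these functions of the $p$-values satisfy
\begin{equation}\label{eq:core}
N_{-j}(t)(p')\ge N(t)(p)
\end{equation}
whenever $p'\le p$ coordinatewise, $p'_i=p_i$ for $i<j$, and $p'_j\le\lambda_j<p_j$.

Every rule has a monotone core, namely $\chi\equiv0$. If each $r_i$ is a non-increasing function of the $p$-values, then $\chi\equiv1$ is also one, since $q_i$ increases with $r_i$ and $q_j(p)=0$.

Finally, fix $\kappa\in(0,1]$, write
\[
Z(t)=1+\sum_{j\le t}(r_j^2+c_j^2),\qquad \Pi(z)=\frac{18}{\omega}\sqrt z\,\log\frac{8z}{\kappa\omega},
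\]
and define the observable estimate
\begin{equation}\label{eq:new}
\fdphat(t)=\frac{C(t)+\kappa}{D(t)}+\Pi(Z(t))\left(\frac1{N(t)}-\frac1{D(t)}\right).
\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:dep}. For every rule, every monotone core and every $t$:
\begin{enumerate}
\item[(a)] $\fdr(t)\le\E[\fdphat(t)]$. In particular, $\fdphat(t)\le\alpha$ almost surely implies $\fdr(t)\le\alpha$.
\item[(b)] If $\chi\equiv1$ is a monotone core, then $\fdr(t)\le\E[C(t)/D(t)]$. In particular, $C(t)\le\alpha D(t)$ almost surely implies $\fdr(t)\le\alpha$.
\end{enumerate}
\end{theorem}

For the monotone rules of \cite{RZWJ}, induction on $i$ shows that each $r_i$ is non-increasing in the $p$-values. Part (b) with $\omega=1$ then has $D(t)=1+|\cR(t)|$ and implies \eqref{eq:old}. The extra $1$ is the usual by-product of a leave-one-out argument. The new content lies in the fractional credit and in part (a).

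Fractional credit is what escapes Proposition~\ref{prop:death}. For example, take $\omega<1$ and $\sigma,\eta\in(0,1/2]$, and write $\rho=\alpha(1-\omega)$ and $W(t)=\alpha D(t)-C(t)$. Reject a $p$-value below $\sigma$ with probability $\eps_t=\min\{\eta W(t-1),1/2\}$, and charge $\eps_t$ for a $p$-value above $1-\sigma$. Then
\[
W(t)=W(t-1)+\eps_t\bigl(\rho\One{P_t\le\sigma}-\One{P_t>1-\sigma}\bigr).
\]
This wealth is positive and non-increasing in the $p$-values, so part (b) gives FDR control. It can compound from an arbitrarily small amount before any rejection has occurred.

The penalty in \eqref{eq:new} can be read as a tax, since $\fdphat\le\alpha$ is equivalent to
\begin{equation}\label{eq:tax}
C+\kappa\le\alpha N+\Bigl(\alpha-\frac{\Pi(Z)}{N}\Bigr)(D-N).
\end{equation}
Credit inside the core earns the reward $\alpha$. Credit outside it earns $\Pi(Z)/N$ less, a deduction of order $N^{-1/2}\log N$ when $Z=O(N)$. The coefficient $\Pi$ cannot be reduced by more than its logarithm.

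\begin{proposition}\label{prop:sharp}
Theorem~\ref{thm:main}(a) is false if $\Pi(z)$ is replaced by any function that is $o(\sqrt z)$, even for independent $p$-values and rules of the form \eqref{eq:plain}.
\end{proposition}

\subsection{The CROCUS algorithm}

CROCUS runs SAFFRON unchanged in the background, so we first recall that algorithm. Its parameters are $\lambda\in(0,1)$, $W_0\in(0,\alpha)$ and a positive non-increasing sequence $(\gamma_l)$ with sum one. Let $\tau_0=0$ and let $\tau_i$ be the time of its $i$-th rejection. Put $w_0=W_0$, $w_1=\alpha-W_0$ and $w_i=\alpha$ for $i\ge2$. With $\nu(s,t)=\#\{s<j<t:P_j>\lambda\}$, its level is
\[
a_t=\min\{\lambda,\tilde a_t\},\qquad \tilde a_t=(1-\lambda)\sum_{i:\tau_i<t}w_i\gamma_{1+\nu(\tau_i,t)}.
\]
Write $B_t=\One{P_t\le a_t}$, $B(t)=\sum_{j\le t}B_j$ and $b_t=\tilde a_t\One{P_t>\lambda}/(1-\lambda)$. By the proof of \cite[Lemma~1]{RZWJ}, $\tilde a_t$ is non-decreasing in the earlier rejection and candidacy indicators. Hence each $B_t$ is non-increasing in the $p$-values. Also, with $\Gamma(l)=\gamma_1+\dots+\gamma_l$,
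\begin{equation}\label{eq:base}
\sum_{j\le t}b_j=\sum_{i:\tau_i<t}w_i\,\Gamma\bigl(\nu(\tau_i,t+1)\bigr)\le W_0+\alpha B(t).
\end{equation}

CROCUS uses $\lambda_t=\lambda$ throughout and proceeds as follows.
\begin{enumerate}
\item \emph{Parameters.} Choose $\rho\in(0,\alpha-W_0)$, and set $\omega=1-\rho/\alpha$ and $\kappa=(\alpha-W_0-\rho)/3$. For each integer $k$ with $1/k\le\min\{\lambda,1-\lambda\}$, epoch $k$ consists of the steps $n<t\le2n$, where $n=2^k$. Within it,
\[
\sigma=1/k,\qquad m=n^{0.7},\qquad \eta=n^{-0.8},\qquad L=\lfloor n^{0.9}\rfloor,\qquad \bar\eps=n^{-0.1}/2 .
\]

\item \emph{Ignition phase.} In the first $L$ steps of the epoch, use
\[
\phi_t(p)=\One{p\le a_t}+\eps_t\One{a_t<p\le\sigma},\qquad
\psi_t(p)=a_t\frac{\One{p>\lambda}}{1-\lambda}+\eps_t\One{p>1-\sigma}.
\]
Start from $\eps_{n+1}=\eta\kappa2^{-k}$. With $A_t=\One{a_t<P_t\le\sigma}$, update by
\[
g_t=\rho A_t-\One{P_t>1-\sigma},\qquad \eps_{t+1}=\min\{\bar\eps,\ \eps_t(1+\eta g_t)\}.
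\]

\item \emph{Top-up phase.} The rest of the epoch is a top-up phase if $m\ge2k^2$ and
\begin{equation}\label{eq:trigger}
\Pi\Bigl(1+\Bigl(\frac\alpha\rho+\frac1{1-\lambda}\Bigr)y+2k^2n\Bigr)\le\frac{\alpha y}{k}\quad\text{for all }y\ge N(n+L),
\end{equation}
where $N$ is given by \eqref{eq:N} below. Start from $x_{n+L+1}=\kappa2^{-k}/m$. At step $t$, put
\[
\eps_t=\min\{1,kx_t\},\qquad s_t=\min\{\lambda,x_t\vee\sigma\},\qquad u_t=a_t\vee s_t,
\]
and use
\begin{align*}
\phi_t(p)&=\One{p\le a_t}+\eps_t\One{a_t<p\le u_t},\\
\psi_t(p)&=(1-\eps_t)\,a_t\frac{\One{p>\lambda}}{1-\lambda}+\eps_tku_t\One{p>1-\sigma}.
\end{align*}
With $\rho_t=\alpha$ if $\eps_t=1$ and $\rho_t=\rho$ otherwise, update by
\[
g_t=(1-\sigma)\rho_t\One{a_t<P_t\le u_t}+b_t-ku_t\One{P_t>1-\sigma},\qquad x_{t+1}=x_t+\frac{\eps_tg_t}{m}.
\]

\item At all other steps, use \eqref{eq:plain} with $\alpha_t=a_t$.
\end{enumerate}
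In a top-up phase $g_t\ge-k$, $\eps_t\le kx_t$ and $m\ge2k^2$. Hence $x_{t+1}\ge x_t/2>0$, and the algorithm is a rule in our sense.

Ignition compounds a tiny stake until the core is large enough to make the tax small. The top-up phase then places a floor $s_t$ under SAFFRON's levels. Its wealth $mx_t$ has two sources: the additional rejections, and the saving from charging $p$-values above $1-\sigma$ instead of above $\lambda$.

\subsection{A monotone core for CROCUS}

Set $\chi_t=0$ if $t$ is a top-up step with $B_t=0$, and $\chi_t=1$ otherwise. Let $I(t)$ be the sum of $\eps_jA_j$ over ignition steps $j\le t$. Since $\bar\eps<1$,
\begin{equation}\label{eq:N}
N(t)=\omega+B(t)+(1-\omega)I(t).
\end{equation}
The ignition decisions are not individually monotone. Lowering a $p$-value can hand it to SAFFRON, which deprives the ignition phase of a gain. The parameters are chosen so that this never costs more credit than SAFFRON acquires.

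\begin{lemma}\label{lem:core}
The sequence $\chi$ is a monotone core for CROCUS.
\end{lemma}

\begin{theorem}\label{thm:valid}
For all values of the $p$-values and the coins, CROCUS rejects every hypothesis that SAFFRON rejects and satisfies $\fdphat(t)\le\alpha$ for all $t$. Hence, under \eqref{eq:dep}, $\fdr(t)\le\alpha$ for all $t$.
\end{theorem}

\section{Relationship to other procedures}\label{sec:related}

\subsection{Weaker forms of monotonicity}

The closest extension of \eqref{eq:old} is due to Fisher \cite{Fisher}, from whom we take \eqref{eq:dep}. He requires the total number of rejections to be non-increasing in the $p$-values. He also allows conditioning on less than the whole past, which we do not pursue. The SCORE$^+$ rules \cite{KGX} assume conditional positive quadrant dependence between each null $e$-value and the final number of rejections, and verify it through monotonicity. Both conditions concern the entire procedure, whereas \eqref{eq:core} concerns only a part chosen by the analyst.

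Katsevich and Ramdas \cite{KR} and Xu and Ramdas \cite{XR22} avoid monotonicity by means of time-uniform bounds, which inflate the estimate by a constant factor. Their guarantees hold at stopping times. Ours hold at fixed times, but they cost nothing on the core, which is what permits exact domination of SAFFRON.

\subsection{Uniform improvements and alpha-death}

D\"ohler, Meah and Roquain \cite{DMR} dominate SAFFRON by exploiting known super-uniformity of the nulls, with control of the modified FDR. Finite-sample uniform improvements are known for $e$-value procedures and for reshaped LOND \cite{KGX,XFR}. Gang, Sun and Wang \cite{GSW} gain power by estimating local false discovery rates, with asymptotic error control.

Closest in design is the method of Hao et al.\ \cite{HZKW}, who also prove an alpha-death bound related to Proposition~\ref{prop:death}. They run a base procedure in the background and add random nonnegative increments to its levels. This recovers order $\sqrt t$ discoveries after a cold start, but can inflate the FDR in finite samples.

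\subsection{Randomization, betting and prediction with experts}

Randomized online FDR rules appear in \cite{XR24}, where later levels depend on the rejections actually made. Staking a fraction of current wealth is the basic device of testing by betting \cite{Shafer}. General charges $\psi_t$ are multiples of the accumulation functions of \cite{LB}, whose online use was suggested in \cite{RZWJ}.

The proof of Theorem~\ref{thm:main} adapts two known tools. Lemma~\ref{lem:super} is a version of the super-uniformity lemmas of \cite{JM,RYWJ,RZWJ,Fisher}. Lemma~\ref{lem:hedge} is a version of the constant-regret guarantees of \cite{EKMW,KP,SNL}, proved with the Prod update of \cite{CMS}. Our contribution is to combine them: the first lemma tolerates arbitrary predictable weights, and the second supplies weights that control a non-monotone denominator.

\section{Power in the two-groups model}\label{sec:power}

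Suppose that the pairs (truth of $H_t$, $P_t$) are i.i.d., that $H_t$ is null with probability $\pi_0>0$, and that null $p$-values are uniform. Let the marginal distribution function $F$ have a density $f$ that is continuous and strictly decreasing on $(0,1]$. Write
\[
\pi_*=f(1)\ge\pi_0,\qquad \pi(v)=\frac{1-F(v)}{1-v}>\pi_*,\qquad h(u)=\alpha F(u)-\pi_*u .
\]
We assume
\begin{equation}\label{eq:regular}
\rho f(0+)>\pi_*\qquad\text{and}\qquad h(\lambda)\le0 .
\end{equation}
The first condition holds whenever $f$ is unbounded. This covers one-sided tests of a Gaussian shift and the $\mathrm{Beta}(0.5,5)$ alternative of \cite{RZWJ}, and in both cases $\pi_*=\pi_0$. The second holds whenever $\pi_0\ge\alpha/\lambda$, which for $\alpha=0.05$ and $\lambda=1/2$ means $\pi_0\ge0.1$.

The strictly concave function $h$ then has a unique positive zero $s_*\le\lambda$. Its maximizer $s_0\in(0,s_*)$ satisfies $\alpha f(s_0)=\pi_*$. The number $s_*$ is the limiting threshold of the offline Benjamini--Hochberg procedure run at the oracle level $\alpha/\pi_*$ \cite{GW}.

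\begin{theorem}\label{thm:power}
In this model, under \eqref{eq:regular}, CROCUS has the following properties.
\begin{enumerate}
\item[(a)] Almost surely, the number $T(t)$ of its true discoveries up to time $t$ that SAFFRON misses satisfies
\[
\liminf_{t\to\infty}\frac{T(t)}t\ge\bigl(f(\lambda)-\pi_*\bigr)\Bigl(1-\frac{\pi_*}{\pi(\lambda)}\Bigr)s_0>0 .
\]
\item[(b)] Almost surely, $\fdp(t)\to\alpha\pi_0/\pi_*$.
\item[(c)] Almost surely on the event $\{B(t)=o(t)\}$, we have $|\cR(t)|/t\to F(s_*)$.
\item[(d)] Let $\cR(t)\subseteq\cR'(t)\subseteq\{1,\dots,t\}$, where $\cR'(t)$ is computed from $P_1,\dots,P_t$, the coins and any further independent randomness. Suppose that $\cR'(t)$ has FDR at most $\alpha$ whenever the $p$-values are independent and the nulls are uniform. Then $\E|\cR'(t)\setminus\cR(t)|=o(t)$.
\end{enumerate}
\end{theorem}

Part (a) holds whether or not SAFFRON suffers alpha-death. The event in part (c) has positive probability for every bounded $f$, by Proposition~\ref{prop:death}. For such $f$, the same proposition shows that no rule keeping the ratio in \eqref{eq:old} below $\alpha$ can have property (a).

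\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:death}}

Let $\theta=f_{\max}/f_{\min}$. Since $r_tc_t=0$, we have $(1-r_t)e^{\theta c_t}\ge1+\theta c_t-r_t$. Given the earlier $p$-values and coins, the right side has mean at least $1+\theta f_{\min}\int\psi_t-f_{\max}\int\phi_t\ge1$. By induction,
\[
1\le\E\bigl[\One{\cR(t)=\emptyset}e^{\theta C(t)}\bigr]\le e^{\theta\bar c}\Pr\{\cR(t)=\emptyset\}.
\]
Letting $t\to\infty$ proves the claim. \qed

\subsection{A super-uniformity lemma and a hedging lemma}

\begin{lemma}\label{lem:super}
Assume \eqref{eq:dep} and \eqref{eq:core}. If $j\le t$, $j\in\nulls$ and $\E c_j<\infty$, then
\[
\E\left[\frac{r_j-c_j}{N_{-j}(t)}\,\middle|\,\F^{j-1}\right]\le0 .
\]
\end{lemma}

\begin{proof}
Condition on $\F^{j-1}$ throughout, and let $G(u)=\E[1/N_{-j}(t)\mid P_j=u]$. Take $u\le\lambda_j<v$. By Strassen's theorem \cite{Strassen}, two stochastically ordered laws on $[0,1]^{t-j}$ admit a coordinatewise ordered coupling. Apply this to the laws of the future $p$-values given $P_j=u$ and given $P_j=v$. Since $N_{-j}(t)=N(t)$ when $P_j=v$, condition \eqref{eq:core} gives $G(u)\le G(v)$.

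Let $\bar G=\sup_{u\le\lambda_j}G(u)$. The supports of $\phi_j$ and $\psi_j$ now imply $(\phi_j-\psi_j)G\le(\phi_j-\psi_j)\bar G$ everywhere. Finally, super-uniformity gives $\E\phi_j(P_j)\le\int\phi_j\le\int\psi_j\le\E\psi_j(P_j)$.
\end{proof}

\begin{lemma}\label{lem:hedge}
Let $\delta\in(0,1]$. For sequences $y_1,y_2,\ldots\ge-1$ there are weights $\beta_j\in[0,1]$, depending only on $y_1,\dots,y_{j-1}$, such that for every $t$, with $Q_t=1+\sum_{j\le t}y_j^2$,
\[
\delta+\sum_{j\le t}\beta_jy_j\ge\Bigl(\sum_{j\le t}y_j-8\sqrt{Q_t}\log\frac{4Q_t}{\delta}\Bigr)_+ .
\]
\end{lemma}

\begin{proof}
For $k\ge1$, let block $k$ be the interval of indices $j$ with $4^{k-1}\le Q_{j-1}<4^k$. For $j$ in this block, put
\[
v_j=\delta4^{-k}\prod_{i<j,\ i\text{ in block }k}(1+2^{-k}y_i),\qquad \beta_j=\frac{v_j}{1+v_j}.
\]
Consider a nonempty block truncated at time $t$. Let $l$ be its last index and $v=v_l(1+2^{-k}y_l)$. The identity $1+v_j(1+2^{-k}y_j)=(1+v_j)(1+2^{-k}\beta_jy_j)$ and the bound $\log(1+x)\le x$ give, summing over the block,
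\[
\delta2^{-k}+\sum\beta_jy_j\ge2^k\log(1+v)\ge(2^k\log v)_+ .
\]
For $x\ge-1/2$ we have both $\log(1+x)\ge x-x^2$ and $\log(1+x)\ge x-|x|$. Use the second bound at $l$, and the first at the other indices, whose squares $y_j^2$ sum to less than $4^k$. This yields
\[
2^k\log v\ge\sum y_j-2^k\Bigl(1+\log\frac{4^k}\delta\Bigr)-|y_l| .
\]
If $t$ lies in block $K$, then $4^K\le4Q_t$, so $\mathcal L=\log(4Q_t/\delta)\ge4K/3$. Over all blocks, the subtracted terms total at most $4\sqrt{Q_t}(1+\mathcal L)+K\sqrt{Q_t}\le8\sqrt{Q_t}\,\mathcal L$. Now sum over the blocks, using that a sum of positive parts is at least the positive part of the sum.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $t$ and omit it from the notation. Since $D\le t+1$, we may assume $\E C<\infty$. Write $\Delta=1/N-1/D\ge0$, and let $\sum^0$ denote a sum over null indices $j\le t$.

\emph{Step 1: averaging over the coins.} Condition on the $p$-values, and let $S$ be the number of rejections up to time $t$ other than $H_j$. Among the indices $i\ne j$, let $l$ be the number with $r_i=1$, and let $\mu$ be the sum of the remaining $r_i$. Then $\E[1/(1+S)]\le1/(l+1)$, and also
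\[
\E\frac1{1+S}=\int_0^1\E[x^S]\,dx\le\int_0^1e^{-(l+\mu)(1-x)}\,dx\le\frac1{l+\mu}.
\]
Since $l+\max\{1,\mu\}\ge l+\omega+(1-\omega)\mu=D-q_j$, we obtain
\begin{equation}\label{eq:coins}
\fdr\le\E\sum\nolimits^0\frac{r_j}{D-q_j}.
\end{equation}
If $\chi\equiv1$, then $D-q_j=N_{-j}$, which equals $D$ whenever $c_j>0$. Part (b) therefore follows from \eqref{eq:coins} and Lemma~\ref{lem:super}.

\emph{Step 2: passing to the core.} If $\chi_j=1$, then $N\le D$ gives $1/(D-q_j)\le N/(DN_{-j})$. If $\chi_j=0$, then $N_{-j}=N\le D-q_j$, and so
\[
\frac{r_j}{D-q_j}=\frac{r_j}D+\frac{r_jq_j}{D(D-q_j)}\le\frac{r_jN}{DN_{-j}}+\frac{q_j}{DN}.
\]
The credits with $\chi_j=0$ sum to $D-N$. Define
\[
\xi_j=(r_j-c_j)\frac N{N_{-j}}=r_j\frac N{N_{-j}}-c_j,\qquad M=\sum\nolimits^0\xi_j .
\]
Then
\begin{equation}\label{eq:step2}
\sum\nolimits^0\frac{r_j}{D-q_j}\le\frac{M+C}D+\Delta .
\end{equation}
Lemma~\ref{lem:super} controls the mean of $M/N$, but we need to control that of $M/D$.

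\emph{Step 3: hedging.} Let $y_j=c_j-r_jN(j)/N(j-1)$ for null $j$, and $y_j=0$ otherwise. Unlike $\xi_j$, this variable is $\F^j$-measurable. Since $N_{-j}\ge N(j-1)$, for null $j$ we have
\begin{equation}\label{eq:sandwich}
y_j\le-\xi_j\le y_j+\frac{r_j\chi_jq_j}{N(j-1)} .
\end{equation}
We also have $N(j)/N(j-1)\le2/\omega$, and hence
\[
\sum_{j\le t}\frac{\chi_jq_j^2}{N(j-1)^2}\le\frac2\omega\sum_{j\le t}\Bigl(\frac1{N(j-1)}-\frac1{N(j)}\Bigr)\le\frac2{\omega^2}.
\]
By Cauchy--Schwarz and \eqref{eq:sandwich}, it follows that $\sum^0y_j\ge-M-\sqrt{2Z}/\omega$.

The numbers $\omega y_j/2$ are at least $-1$, and their squares are at most $r_j^2+c_j^2$. Apply Lemma~\ref{lem:hedge} to them with $\delta=\kappa\omega/2$. The resulting weights $\beta_j$ are $\F^{j-1}$-measurable. They depend on $\nulls$, but are used only in this proof. Put $M_\beta=\sum^0(1-\beta_j)\xi_j$. By \eqref{eq:sandwich},
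\begin{align*}
M_\beta\ge M+\sum\nolimits^0\beta_jy_j
&\ge M-\kappa+\Bigl(-M-\frac{\sqrt{2Z}}\omega-\frac{16}\omega\sqrt Z\log\frac{8Z}{\kappa\omega}\Bigr)_+\\
&\ge\max\{M-\kappa,\ 1-\Pi(Z)\}.
\end{align*}
The last step uses $1+\kappa+\sqrt2<4<2\log8$ and $\sqrt Z/\omega\ge1$.

\emph{Step 4: conclusion.} Using the two lower bounds on $M_\beta$ in turn,
\[
\frac{M-\kappa}D\le\frac{M_\beta}D=\frac{M_\beta}N-M_\beta\Delta\le\frac{M_\beta}N+(\Pi(Z)-1)\Delta .
\]
Together with \eqref{eq:coins} and \eqref{eq:step2}, this gives
\[
\fdr\le\E[\fdphat]+\sum\nolimits^0\E\Bigl[(1-\beta_j)\frac{r_j-c_j}{N_{-j}}\Bigr].
\]
Each term of the sum is nonpositive by Lemma~\ref{lem:super}. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Take $\omega=1$ and $t=3n$. Let $P_{n+1},\dots,P_{2n}$ be independent uniform nulls, and let the other hypotheses be non-null with $P_j=0$. For $j\le2n$, use \eqref{eq:plain} with $\alpha_j=\lambda_j=1/2$ and set $\chi_j=1$. Let $V$ be the number of rejections among $H_{n+1},\dots,H_{2n}$, and put $Y=n-2V$. For $j>2n$, set $\chi_j=0$, $\lambda_j=1/2$ and $\alpha_j=\One{Y>0}/2$. This core is monotone, and
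\[
C=n-V,\qquad N=1+n+V,\qquad D=N+n\One{Y>0},\qquad n\le Z\le4n .
\]
Thus $\Delta=1/N-1/D$ lies between $\One{Y>0}/(12n)$ and $1/n$. Since $\E Y=0$ and $N=\E N-Y/2$, we have $\E[Y/N]=\E[Y^2/(2N\,\E N)]\le1/(2n)$. Using $\fdp\ge V/D$,
\[
\fdr-\E\frac{C+\kappa}D\ge\E[Y\Delta]-\E\frac YN-\frac1n\ge\frac{\E Y_+}{12n}-\frac3{2n}.
\]
The right side is of order $n^{-1/2}$, because $Y$ is a sum of $n$ independent random signs. A coefficient that is $o(\sqrt Z)$ would contribute only $o(n^{-1/2})$. \qed

\subsection{Proof of Lemma~\ref{lem:core}}

Take $p'$, $p$ and $j\le t$ as in \eqref{eq:core}, and use primes for quantities computed from $p'$. We have $B_i'\ge B_i$ for all $i$, and step $j$ earns no credit under $p$. Call an index $i\le t$ \emph{captured} if $i\ne j$, $B_i'=1$ and $B_i=0$. Each captured index adds one to SAFFRON's part of \eqref{eq:N}. It therefore suffices to show that an ignition phase, truncated at time $t$ and containing $d$ captured indices, satisfies
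\begin{equation}\label{eq:capture}
\sum_{i\ne j}\eps_i'A_i'\ge\sum_i\eps_iA_i-d .
\end{equation}

Note that $A_i=\One{p_i\le\sigma}(1-B_i)$. If $i$ is not captured, including when $i=j$, then $A_i'\ge A_i$ and $g_i'\ge g_i$. If $i$ is captured, then $g_i'=0$ and $g_i\le1$, so $1+\eta g_i'\ge(1+\eta g_i)/(1+\eta)$. Induction through the update gives
\[
\eps_i'\ge(1+\eta)^{-d}\eps_i\ge\eps_i-\eta d\bar\eps .
\]
Summing over the indices $i\neq j$ that are not captured, the left side of \eqref{eq:capture} is at least $\sum_i\eps_iA_i-d\bar\eps-\eta d\bar\eps L$. Since $\bar\eps\le1/2$ and $\eta\bar\eps L\le1/2$, this proves \eqref{eq:capture}. \qed

\subsection{Proof of Theorem~\ref{thm:valid}}

Domination holds because $\phi_t=1$ on $[0,a_t]$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:core}, it remains to verify \eqref{eq:tax} at each time $t$.

Over any initial segment of either phase of epoch $k$, we have $\sum\eps_jg_j\ge-\kappa2^{-k}$. For ignition this follows from $0<\eps_{j+1}\le\eps_j+\eta\eps_jg_j$, and for top-up it follows from $x_j>0$. Since $a_j\le\tilde a_j$, the definitions also give
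\[
c_j\le b_j+\begin{cases}
\rho\eps_jA_j-\eps_jg_j&\text{at an ignition step},\\
(1-1/k)\alpha(1-\chi_j)q_j-\eps_jg_j&\text{at a top-up step of epoch }k,\\
0&\text{otherwise}.
\end{cases}
\]
By \eqref{eq:N}, $\alpha N=W_0+3\kappa+\alpha B(t)+\rho I(t)$. In view of \eqref{eq:base}, the charges outside top-up phases therefore total at most $\alpha N-2\kappa$. If there has been no top-up step, then $D=N$ and \eqref{eq:tax} follows.

Otherwise, let $K$ be the last epoch with a top-up step up to time $t$. Summing over all steps gives
\[
C+\kappa\le\alpha N+\alpha(1-1/K)(D-N).
\]
Outside top-up phases, $r_j^2\le(\alpha/\rho)\chi_jq_j$ and $c_j^2\le c_j/(1-\lambda)$. There are at most $2^{K+1}$ top-up steps, and each has $r_j^2+c_j^2\le K^2$. Therefore
\[
Z\le1+\Bigl(\frac\alpha\rho+\frac1{1-\lambda}\Bigr)N+2K^22^K .
\]
As $N$ is non-decreasing in time and $\Pi$ is increasing, condition \eqref{eq:trigger} for epoch $K$ gives $\Pi(Z)/N\le\alpha/K$. This proves \eqref{eq:tax}. \qed

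\subsection{Proof of Theorem~\ref{thm:power}}

All pathwise estimates below hold almost surely, and their implied constants may be random. The letter $c$ denotes a positive constant. Conditional means are taken given all earlier truth values, $p$-values and coins.

We use the martingale strong law \cite[Theorem~2.18]{HH}: if $X_t$ are martingale differences, then $\sum_{j\le t}X_j=o(t^{0.7})$ almost surely on the event that $\sum_tt^{-1.4}\E[X_t^2\mid\text{past}]<\infty$. Consequently:
\begin{quote}
(LLN) If an adapted sequence has a predictable bound of order $\log t$, then its partial sums differ from those of its conditional means by $o(t^{0.7})$.
\end{quote}
Within epoch $k$ this error is $o(m)$, uniformly over intervals. We apply (LLN) to countably many sequences only.

\emph{Step 1: SAFFRON spends its wealth.} Rejection times $\tau_i$ with the same value of $\nu(\tau_i,t)$ lie in one run of consecutive $p$-values at most $\lambda$. Since $F(\lambda)<1$, the longest such run before $t$ has length $O(\log t)$. Hence $\tilde a_t=O(\log t)$.

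For each $\delta>0$, we have $\Gamma(\nu(\tau_i,t+1))\to1$ uniformly over $\tau_i\le(1-\delta)t$. So \eqref{eq:base} gives $\sum_{j\le t}b_j=\alpha B(t)+o(t)$. By (LLN),
\begin{equation}\label{eq:d}
\sum_{j\le t}d_j=o(t),\qquad\text{where }d_j=\alpha F(a_j)-\pi(\lambda)\tilde a_j .
\end{equation}

\emph{Step 2: all late epochs have a top-up phase.} For $y\ge m$ we have $n\le y^{10/7}$ and $k=O(\log y)$, so the left side of \eqref{eq:trigger} is $O(y^{5/7}\log^2y)$. It thus suffices to show that $N(n+L)\ge m$ for all large $k$.

Suppose instead that $N(n+L)<m$, so that $B(n+L)<m$. During ignition,
\[
g_t\ge\rho\One{P_t\le\sigma}-\One{P_t>1-\sigma}-B_t .
\]
The first two terms have mean $\rho F(\sigma)-\sigma\pi(1-\sigma)$. This is at least $c/k$ for large $k$, by \eqref{eq:regular} and because $\pi(1-\sigma)\to\pi_*$. By (LLN), any $l$ consecutive steps of the phase then satisfy
\[
\log\prod(1+\eta g_t)\ge\eta(cl/k-2m)-\eta^2L\ge\eta cl/k-1 .
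\]
Unrolling the update shows that $\eps_t$ is a minimum of such products. The product over all earlier steps of the phase is multiplied by $\eta\kappa2^{-k}$, and the others by $\bar\eps$. Since $\eta L/k$ grows faster than $k$, we get $\eps_t\ge\bar\eps/e$ throughout the second half of the phase.

In that half, $\sum A_t\ge F(\sigma)L/3-2m\ge L/(4k)$, using $F(\sigma)\ge\sigma$. Thus $I(n+L)\ge cn^{0.8}/k$. For large $k$ this contradicts $N(n+L)<m$.

\emph{Step 3: the floor rises.} Fix a Lipschitz function $\ell:(0,\infty)\to[0,1]$ that vanishes on $[1,\infty)$. In the top-up phase of epoch $k$, consider the potential
\[
\Lambda(x)=\int_\sigma^x\frac{\ell(v)}{\min\{1,kv\}}\,dv .
\]
It is at most $1$, and its initial value is at least $-\sigma\log(2^km/\kappa)=-O(1)$. Between $x_t$ and $x_{t+1}$ we have $\min\{1,kv\}\ge\eps_t/2$, so the integrand has Lipschitz constant $O(k/\eps_t^2)$ there. Since $|g_t|=O(k)$ by Step~1,
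\[
\Lambda(x_{t+1})-\Lambda(x_t)\ge\ell(x_t)g_t/m-O(k^3/m^2).
\]
Sum over the phase, note that $k^3n/m=O(m)$, and apply (LLN). Writing $\bar g_t$ for the conditional mean of $g_t$, we obtain
\begin{equation}\label{eq:potential}
\sum_{t\text{ in the phase}}\ell(x_t)\bar g_t\le O(m),
\end{equation}
where
\[
\bar g_t=\int_{a_t}^{u_t}\bigl[(1-\sigma)\rho_tf(v)-\pi(1-\sigma)\bigr]dv+\pi(\lambda)\tilde a_t-\pi(1-\sigma)a_t .
\]

Take $0<s<s'<s_0$, and suppose that $x_t\le s'$ and $k$ is large. The range of integration is empty or contained in $(0,s_t]$. If $\eps_t<1$, then $s_t=\sigma$, and the integrand is at least $c$ by \eqref{eq:regular}. If $\eps_t=1$, then $s_t\le s'$, and the integrand is at least $c$ because $\alpha f(s')>\pi_*$. The remaining terms total at least $ca_t$ because $\pi(\lambda)>\pi_*$. Hence $\bar g_t\ge cu_t\ge c/k$.

Choose $\ell$ equal to one on $(0,s]$ and zero on $[s',\infty)$. Then \eqref{eq:potential} shows that only $O(km)$ steps of the phase have $x_t\le s$.

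Call a step \emph{regular} if it is a top-up step with $\eps_t=1$. At such a step, $H_t$ is rejected exactly when $P_t\le u_t$. Put $u_t=a_t$ outside top-up phases. We have shown that for every $s\in(0,s_0)$,
\begin{equation}\label{eq:floor}
\text{all but }O(t^{0.9})\text{ steps }j\le t\text{ are regular and have }x_j>s\text{ and }u_j>s .
\end{equation}

\emph{Step 4: the budget is exhausted.} At regular steps, $\bar g_t=h(u_t)-d_t+o(1)$. By \eqref{eq:d}, \eqref{eq:floor} and (LLN), uniformly over intervals $[t',t)$ within the top-up phase of epoch $k$,
\begin{equation}\label{eq:balance}
m(x_t-x_{t'})=\sum_{t'\le j<t}h(u_j)+o(n).
\end{equation}
If $x_t>\lambda$, let $t'$ be the last earlier step of the phase with $x_{t'}\le\lambda$. Then $h(u_j)=h(\lambda)\le0$ for $t'<j<t$, so \eqref{eq:balance} gives $mx_t\le m\lambda+1+o(n)$. Thus $mx_t=o(n)$ uniformly in the phase. Substituting this into \eqref{eq:balance} and summing over epochs,
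\begin{equation}\label{eq:exhaust}
\sum_{j\le t}h(u_j)=o(t).
\end{equation}

\emph{Proof of (a).} From now on, sums run over $j\le t$. We have $h(a_j)\ge d_j+(\pi(\lambda)-\pi_*)a_j$ and $h(a_j)-h(u_j)\le\pi_*(u_j-a_j)$. By \eqref{eq:d} and \eqref{eq:exhaust},
\[
\pi_*\sum(u_j-a_j)\ge(\pi(\lambda)-\pi_*)\sum a_j-o(t).
\]
Equivalently, $\pi(\lambda)\sum(u_j-a_j)\ge(\pi(\lambda)-\pi_*)\sum u_j-o(t)$. By \eqref{eq:floor}, $\sum u_j\ge s_0t-o(t)$. A regular step contributes to $T(t)$ with conditional probability $\int_{a_j}^{u_j}(f-\pi_0)\ge(f(\lambda)-\pi_*)(u_j-a_j)$. The claim follows from (LLN).

\emph{Proof of (b).} By \eqref{eq:floor} and (LLN), $|\cR(t)|=\sum F(u_j)+o(t)$, and the number of false discoveries is $\pi_0\sum u_j+o(t)$. Both sums are of order $t$, and $\alpha\sum F(u_j)=\pi_*\sum u_j+o(t)$ by \eqref{eq:exhaust}.

\emph{Proof of (c).} On this event, \eqref{eq:base} and (LLN) give $\sum\tilde a_j=o(t)$ and $\sum F(a_j)=o(t)$. Hence the sum of $|\bar g_j-h(s_j)|$ over regular steps is $o(t)$. Apply \eqref{eq:potential} with $\ell(x)=(s_*-x)_+$. Since $s_j=x_j$ at regular steps with $x_j<s_*$,
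\[
\sum_{j\text{ regular},\ x_j<s_*}(s_*-x_j)h(x_j)=o(t).
\]
The function $h$ is positive on $(0,s_*)$. Together with \eqref{eq:floor}, this shows that for each $\delta>0$ all but $o(t)$ steps have $u_j>s_*-\delta$. Thus $\sum h(u_j)_+=o(t)$, and \eqref{eq:exhaust} gives $\sum|h(u_j)|=o(t)$. As $h$ is negative and decreasing beyond $s_*$, all but $o(t)$ steps also have $u_j<s_*+\delta$. Therefore $|\cR(t)|/t\to F(s_*)$.

\emph{Proof of (d).} The conclusion depends on the model only through $F$. We may therefore take the null probability to be $\pi_*$ and the non-null density to be $(f-\pi_*)/(1-\pi_*)$. Given the truth values, the $p$-values are independent, so $\cR'(t)$ has FDR at most $\alpha$ in this model. Given all $p$-values and all randomization, $H_j$ is null with probability $\pi_*/f(P_j)$.

Put $\zeta_j=\pi_*/f(P_j)-\alpha$. This is bounded, and negative only if $P_j<s_0$. By (LLN), \eqref{eq:floor} and \eqref{eq:exhaust},
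\[
\sum_{j\in\cR(t)}\zeta_j=-\sum h(u_j)+o(t)=o(t).
\]
Letting $s\uparrow s_0$ in \eqref{eq:floor} shows that only $o(t)$ indices outside $\cR(t)$ have $P_j\le s_0$.

Now fix $s\in(s_0,1)$, and let $Y_t$ count the indices in $\cR'(t)\setminus\cR(t)$ with $P_j>s$. Each of them has $\zeta_j\ge\delta$, where $\delta=\pi_*/f(s)-\alpha>0$. Hence $\sum_{j\in\cR'(t)}\zeta_j\ge\delta Y_t-o(t)$. Since $F(s_0)t-o(t)\le|\cR'(t)|\le t$, the bounded variables
\[
\frac{\sum_{j\in\cR'(t)}\pi_*/f(P_j)}{|\cR'(t)|\vee1}-\alpha-\frac{\delta Y_t}t
\]
have nonnegative lower limit. The first term has mean at most $\alpha$, so Fatou's lemma gives $\E Y_t=o(t)$. It follows that
\[
\limsup_{t\to\infty}\frac{\E|\cR'(t)\setminus\cR(t)|}t\le F(s)-F(s_0),
\]
and we let $s\downarrow s_0$. \qed

\section{Conclusion}\label{sec:conc}

We have extended the FDR guarantee behind SAFFRON to rules that earn wealth from rejection probabilities and are monotone only in part. The extension yields an algorithm that contains SAFFRON on every data sequence and keeps its finite-sample guarantee. In regular two-groups models, the algorithm avoids alpha-death and cannot be uniformly improved at first order.

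CROCUS uses external randomization, and its constants were chosen to keep the proofs short. Condition \eqref{eq:trigger} is met only at horizons far beyond those of current applications, so Theorem~\ref{thm:power} describes what is attainable asymptotically and makes no claim about moderate sample sizes. Theorem~\ref{thm:main}(b) involves no such constants. A practical schedule, a non-randomized version, and the range of weak signals $\pi_*/\alpha<f(0+)\le\pi_*/(\alpha-W_0)$ remain open.

\end{document}
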